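# The minimax regret of multi-group mean estimation with few samples per group

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an analyst who adaptively spends $T$ samples on $G$ groups with unknown variances, and who is judged by the $p$-norm of the variances of the sample means. Aznag, Cummings and Elmachtoub analyze the Variance-UCB algorithm for this problem as $T\to\infty$ and argue that it is effective with small samples. We determine how small the sample can be.

For Gaussian and exponential feedback, we find the minimax ratio to the complete-information optimum up to universal constants, for every $p$, $G$ and $T$. When $T/G$ is fixed, this ratio is a power of $G$ whose exponent drops at integer budgets. For Gaussian groups it stays bounded exactly when $T/G>1+\lceil 2p^2/(p+1)\rceil$. We also find exact limits for large $p$. In particular, regret $\varepsilon$ under the infinite norm takes asymptotically $2G\log G/(\log(1+\varepsilon)-\varepsilon/(1+\varepsilon))$ Gaussian samples. The lower bounds hold for all policies, and a simple variant of Variance-UCB matches them.

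## 1. Introduction

Surveys and experiments are often asked to report on many subpopulations at once. As the partition becomes finer, even a large budget leaves only a handful of observations for a typical group. An adaptive design must then decide which groups deserve more data on the basis of very rough variance estimates. With many groups, some noisy group will look quiet by chance.

We study this difficulty in the framework of Aznag et al. (2025). Group $g\in[G]$ has an unknown distribution $\mathcal D_g$, with variance $\sigma_g^2>0$, from a known class $\mathcal H$. A policy $\pi$ draws $T$ samples sequentially and ends with $n_g$ samples from group $g$. Its loss and normalized regret are

$$R_p(\boldsymbol n;\boldsymbol\sigma)=\left\|\left(\frac{\sigma_g^2}{n_g}\right)_{g\in[G]}\right\|_p,\qquad \mathrm{Regret}_{p,T}(\pi,\boldsymbol{\mathcal D})=\frac{\mathbb E\,R_p(\boldsymbol n;\boldsymbol\sigma)}{R_p^*(\boldsymbol\sigma)}-1,$$

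where $R_p^*$ is the smallest loss of a fractional allocation of $T$ samples. We are interested in the *minimax ratio*

$$\rho^*=1+\inf_\pi\sup_{\boldsymbol{\mathcal D}\in\mathcal H^G}\mathrm{Regret}_{p,T}(\pi,\boldsymbol{\mathcal D}).$$

For the Gaussian and exponential classes, Aznag et al. (2025) give the leading regret terms $43pG\log T/T$ for finite $p$ and $2\sqrt{3G\log T/T}$ for $p=\infty$. These terms describe a fixed instance as $T\to\infty$. They do not tell us which budgets suffice when $G$ is large, or what is lost below those budgets.

### 1.1 Our contributions

All results hold for both the Gaussian and the exponential class.

- **Matching bounds at every budget.** Theorem 4.1 determines $\rho^*$ up to universal constants for all $p\in[1,\infty]$, $G\ge2$ and $T\ge G$.

- **A staircase of exponents.** With $\tau=T/G$ fixed, $\rho^*$ grows as a power of $G$. The exponent is constant between consecutive integers and takes an intermediate value at each jump (Table 1).

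| | $1<\tau<2$ | $\tau=2$ | $2<\tau<3$ | $\tau=3$ | $3<\tau<4$ | $\tau=4$ | $4<\tau<5$ |
|---|---|---|---|---|---|---|---|
| $p=1$ | $G$ | $G^{1/2}$ | $1$ | $1$ | $1$ | $1$ | $1$ |
| $p=2$ | $G$ | $G^{14/23}$ | $G^{5/14}$ | $G^{19/82}$ | $G^{1/10}$ | $G^{1/16}$ | $1$ |
| $p=\infty$ | $G$ | $G^{3/4}$ | $G^{2/3}$ | $G^{4/7}$ | $G^{1/2}$ | $G^{5/11}$ | $G^{2/5}$ |

*Table 1. Exact order of the minimax ratio for Gaussian groups as $G\to\infty$.*

- **A sharp threshold for bounded regret.** For finite $p$, Gaussian regret stays bounded if and only if $\tau>1+\lceil2p^2/(p+1)\rceil$. The exponential threshold is smaller by one.

- **Exact sample complexity for large $p$.** Theorem 4.2 gives the limit of $\rho^*$ when $\tau$ is of order $\min(p,\log G)$ and tends to infinity. Table 2 shows its two extremes. Under the infinite norm the logarithm is necessary, and the constant $12$ can be lowered to $4$ (Gaussian) or $8$ (exponential), but no further.

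| Setting | Inverting the leading term of Aznag et al. (2025) | Necessary and sufficient (Corollary 5.3) |
|---|---|---|
| $p=\infty$, Gaussian | $12\varepsilon^{-2}G\log G$ | $(4+O(\varepsilon))\varepsilon^{-2}G\log G$ |
| $p=\infty$, exponential | $12\varepsilon^{-2}G\log G$ | $(8+O(\varepsilon))\varepsilon^{-2}G\log G$ |
| $1\ll p\ll\log G$, both | $43\varepsilon^{-1}pG\log G$ | $2(1+\varepsilon^{-1})pG$ |

*Table 2. First-order budget for a fixed worst-case regret $\varepsilon\le1$ as $G\to\infty$.*

### 1.2 Related work

Active estimation of several means was studied by Antos et al. (2010) and Carpentier et al. (2011). Aznag et al. (2023) introduced the $p$-norm objective and proved lower bounds on its rate in $T$. Wei et al. (2025) give exploration-free algorithms. Pandey and Kumar (2026) nearly determine the dependence on the smallest variance for a constant number of sub-Gaussian groups. Carpentier and Munos (2012) prove minimax bounds for the related problem of stratified sampling.

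The closest lower bound is that of Aznag et al. (2026). It is a local minimax bound for $p=\infty$, has order $\sqrt{G/T}$ for our classes, and is informative as $G/T\to0$. Our hard instances are not local, since their variances can differ by powers of $G$. They give polynomially growing regret when $T/G$ is fixed. When $T$ is of order $G\log G$ they give a positive limit, whereas $\sqrt{G/T}$ vanishes.

The threshold has a classical precursor. Starr (1966) analyzed the stopping rule of Robbins (1959) for one normal mean under the loss $|\hat\mu-\mu|^s$. He showed that this rule is asymptotically efficient exactly when its initial sample size exceeds $1+s^2/(s+2)$. For $s=2p$ this is our constant before rounding. Starr and Woodroofe (1972) study the exponential case. The effect of unluckily small early variance estimates is thus known from this literature, and our index is a shifted form of Robbins's rule. What we add is a lower bound against every policy, the dependence on $G$, and the exact limits. Cai and Rafi (2022) also keep the pilot size fixed, in an analysis of plug-in Neyman allocation with two arms.

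### 1.3 Organization of the paper and notation

Section 2 sets up the problem and Section 3 gives the algorithm. Section 4 states the two theorems, Section 5 evaluates them, and Section 6 proves them. Section 7 concludes, and routine calculations are in the appendices.

Vectors are bold, and operations on them are coordinatewise. We set $1/\infty=0$ and $1/0=\infty$. We write $f\asymp h$ when $f/h$ stays between two positive constants as $G\to\infty$.

## 2. Problem formulation

The class $\mathcal H$ consists either of all Gaussian distributions, with unknown mean and variance, or of all exponential distributions. Policies may randomize and may depend on $p,G,T$ and $\mathcal H$.

An *allocation* is a vector of $G$ positive integers with sum $T$. Leaving a group unsampled gives infinite loss, so we consider only policies that end in an allocation. Put

$$r=\frac1p,\qquad q=\frac2{1+r},\qquad \theta_g=\sigma_g^q,\qquad \Sigma=\sum_g\theta_g,\qquad \lambda_g=\frac{\theta_g}{\Sigma}.$$

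The best fractional allocation is $T\boldsymbol\lambda$, and $R_p^*=\Sigma^{1+r}/T$ (Aznag et al. 2025, Lemma 2.1). The realized ratio is therefore

$$\rho:=\frac{R_p}{R_p^*}=\frac{T}{\Sigma^{1+r}}\left\|\frac{\boldsymbol\theta^{1+r}}{\boldsymbol n}\right\|_p=T\left\|\frac{\boldsymbol\lambda^{1+r}}{\boldsymbol n}\right\|_p\in[1,T].\tag{2.1}$$

We attach an infinite sample stream to each group, and let $\hat\sigma_{g,n}$ estimate $\sigma_g$ from its first $n$ entries. The following table gives the estimator, its degrees of freedom $d_n$, and its rate function $\kappa$ on $(0,1]$.

| Class | $\hat\sigma_{g,n}$ | $d_n$ | $\kappa(u)$ |
|---|---|---|---|
| Gaussian | root of the unbiased sample variance ($0$ if $n=1$) | $n-1$ | $\frac12(u-1-\log u)$ |
| Exponential | sample mean | $n$ | $\sqrt u-1-\frac12\log u$ |

In both cases $\kappa$ is convex and decreases strictly from $\infty$ to $0$. It equals $\mathrm{KL}(P\|P')$ when $P$ has variance $u$ and $P'$ has variance $1$, with equal means in the Gaussian case. Write

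$$V_{g,n}=\hat\sigma_{g,n}^2/\sigma_g^2,\qquad W_{g,n}=V_{g,n}^{q/2}.$$

The joint law of these variables does not depend on the instance.

**Lemma 2.1 (Variance estimates).**

(a) *The $V_{g,n}$ are nondecreasing functions of one countable family of independent random variables.*

(b) *If $d_n\ge1$ and $0<u\le1$, then $\mathbb P(V_{g,n}\le u)\le e^{-d_n\kappa(u)}\le(e\sqrt u)^{d_n}$.*

(c) *The $L^2$ norm of $\max(1,\sup_{n\ge j}V_{g,n})$ is at most $9$, and tends to $1$ as $j\to\infty$.*

The proof is in Appendix B.

## 3. Variance-UCB with a pilot

The algorithm first gives most groups a fixed number of samples. It then spends the remaining budget greedily.

**Definition 3.1 (Design).** A *design* is a pair of integers $(k,m)$ such that $k\ge1$, $0\le m\le G/2$, $m=0$ if $k=1$, and the spare budget $B:=T-kG+m$ is nonnegative.

> **Algorithm 1.** Input: a design $(k,m)$.
>
> 1. If $m>0$, sample each group $k-1$ times. Among the $\lceil G/2\rceil$ groups with the smallest estimates, retire $m$ chosen uniformly at random. Groups that are not retired are *active*.
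> 2. Bring every active group to $k$ samples.
> 3. For $B$ steps, sample an active group maximizing $\hat\sigma_{g,n}^q/(n-k+1)$, where $n$ is its current count.

For $m=0$, this is Variance-UCB with the procedure that returns $\infty$ for $n<k$ and $\hat\sigma_{g,n}(n/(n-k+1))^{1/q}$ afterwards. Retirement frees some budget when $T/G$ is close to an integer.

**Remark 3.1.** The Gaussian and exponential procedures in Theorems 5.2 and 5.3 of Aznag et al. (2025) also need a pilot. Their Gaussian procedure is $\hat\sigma_{g,n}(1+\sqrt{3\log T/n}+3\log T/n)$. Run it for $p=\infty$ on two standard Gaussian groups, starting from the two observations needed to define $\hat\sigma$.

Choose $c>0$ with $\mathbb P(\inf_{n\ge2}\hat\sigma_{2,n}^2\ge c)\ge1/2$. On this event the index of group 2 never falls below $c/T$. Independently, the initial index of group 1 is below $c/T$ with probability of order $1/(\sqrt T\log T)$. When both events occur, $n_1=2$ and $\rho=T/4$. The regret is thus $\Omega(\sqrt T/\log T)$. The same argument applies to their exponential procedure. We do not use those two theorems.

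## 4. Minimax regret analysis

### 4.1 Exponents and design cost

**Definition 4.1 (Exponents).** For $n\ge1$, let

$$a_n=\min\left(\frac{d_n}{q},p\right),\qquad \alpha_n=\frac{1-ra_n}{1+a_n},\qquad \gamma_n=\min(1,\alpha_n+r).$$

The sequence $\alpha_n\in[0,1]$ is nonincreasing, and $1/\gamma_n$ is finite and lies in $[1,p]$. If $d_n\ge1$, then $a_n\ge r$, so

$$\frac{1+r}{\gamma_n}=1+a_n,\qquad a_n\gamma_n=1-\alpha_n.\tag{4.1}$$

To interpret $\alpha_n$ when $0<a_n<p$, suppose that $K$ noisy groups share half of $\Sigma$ and the other groups share the rest. After $n$ samples, a noisy group passes for a quiet one with probability about $(K/G)^{a_n}$. One noisy group is likely to be missed when $K(K/G)^{a_n}\approx1$. By (2.1), that miss costs about $(T/n)G^{\alpha_n-1}$.

**Definition 4.2 (Design cost).** For a design $(k,m)$ and $k\le n\le k+B$, set

$$x_n=\frac{n-k+1}{B+1},\qquad t_n=\frac Tn\,x_n^{1-\alpha_n},\qquad \Phi_k(m)=\frac{T}{k-1}\,G^{\alpha_{k-1}-1}\left(\frac mG\right)^{\gamma_{k-1}},$$

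with $\Phi_1(0)=0$. The *cost* of the design is

$$\Psi(k,m)=\max\{\Phi_k(m),t_k,\dots,t_{k+B}\},$$

and $\Psi^*$ is the smallest cost of a design.

Here $t_n$ accounts for active groups that are abandoned after $n$ samples, and $\Phi_k(m)$ accounts for the retired groups.

### 4.2 Main regret bounds

**Theorem 4.1 (Minimax ratio at every budget).** *For both classes, and all $p\in[1,\infty]$ and $T\ge G\ge2$,*

$$10^{-5}\,\Psi^*\le\rho^*\le10^5\,\Psi^*.$$

*Algorithm 1 with a design of smallest cost achieves the upper bound.*

We have not optimized the constants. They can be removed when the number of samples per group grows. For $A\in(0,\infty]$ and $Q\in[0,\infty)$, define

$$b(\nu)=\inf\left\{\nu u\,e^{Q\nu\kappa(u)}:\ 0<u\le1,\ \nu\kappa(u)<A\right\},\qquad\nu>0.$$

Let $\check b$ be the largest convex function below $b$. Taking $u=1$ shows that $0\le\check b(\nu)\le\nu$.

**Theorem 4.2 (Exact limit).** *Consider a sequence of triples $(p,G,T)$ such that*

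$$\tau=T/G\to\infty,\qquad \frac{\log G}{\tau}\to A\in(0,\infty],\qquad \frac\tau p\to Q\in[0,\infty).$$

*Then $\rho^*\to1/\check b(1)$. Algorithm 1 attains this limit with $m=0$ and suitable $k$.*

## 5. Instantiation for specific budgets

The following consequences are derived in Appendix A.

### 5.1 A fixed number of samples per group

Fix $p$ and $\tau>1$, and let $T=\lfloor\tau G\rfloor$ with $G\to\infty$.

**Corollary 5.1 (Staircase).** *Let $j=\lfloor\tau\rfloor$. If $\tau$ is not an integer, then $\rho^*\asymp G^{\alpha_j}$. If $\tau=j$, then $\rho^*\asymp G^{\beta_j}$, where*

$$\beta_j=\frac{\gamma_{j-1}\alpha_j+(1-\alpha_j)\alpha_{j-1}}{\gamma_{j-1}+1-\alpha_j}.$$

For Neyman allocation ($p=1$) with Gaussian groups, the best ratio has order $G$ just below two samples per group, which is no better than uniform sampling. It has order $\sqrt G$ at exactly two, and is bounded just above two.

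**Corollary 5.2 (Threshold).** *Let $p<\infty$. Put $k^*=1+\lceil2p^2/(p+1)\rceil$ for Gaussian feedback and $k^*=\lceil2p^2/(p+1)\rceil$ for exponential feedback. Then $\rho^*$ stays bounded if and only if $\tau>k^*$. In that case $\Psi^*\to\tau/(\tau-k^*)$.*

For example, an average of four Gaussian samples per group gives bounded regret exactly when $p\le(1+\sqrt5)/2$.

### 5.2 A growing number of samples per group

**Corollary 5.3 (Sample complexity).** *Let $G\to\infty$ and $c\in(0,\infty)$.*

(a) *If $p=\infty$ and $T\sim cG\log G$, the minimax regret converges to the unique $\varepsilon>0$ with $c\,\kappa(1/(1+\varepsilon))=1$. For Gaussian feedback this equation reads*

$$c=\frac{2}{\log(1+\varepsilon)-\varepsilon/(1+\varepsilon)}.$$

(b) *If $p\to\infty$, $p=o(\log G)$ and $T\sim cpG$, the minimax regret converges to $2/(c-2)$ for $c>2$, and to $\infty$ for $c\le2$.*

## 6. Proofs of Theorems 4.1 and 4.2

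Section 6.1 builds a prior that penalizes two kinds of undersampling at once. Section 6.2 uses it to construct a design of cost $O(\rho^*)$, which proves the lower bound in Theorem 4.1. Section 6.3 analyzes the algorithm, and Section 6.4 proves Theorem 4.2.

Both lower bounds use priors under which the groups are independent. The policy's selection probabilities depend only on the observed history, so they cancel in Bayes' formula. Hence, given the final history $\mathcal F$, the groups remain independent. The posterior of group $g$ is its prior reweighted by the density of its own $n_g$ observations.

### 6.1 Shortfalls

Let $f_{\sigma,n}$ be the joint density of $n$ observations from a group with standard deviation $\sigma$. In the Gaussian case, we draw the group's mean from $N(0,1)$ and integrate it out.

**Lemma 6.1 (Domination).** *If $0<\sigma\le\sigma'\le1$, then $f_{\sigma',n}\ge\frac12(\sigma/\sigma')^{d_n}f_{\sigma,n}$ everywhere.*

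*Proof.* The exponential density is $\sigma^{-n}e^{-\sum_i x_i/\sigma}$, and its second factor increases with $\sigma$.

The Gaussian density is centered, with covariance $\sigma^2I+\boldsymbol1\boldsymbol1^\top$ and determinant $\sigma^{2(n-1)}(\sigma^2+n)$. Its exponential factor also increases with $\sigma$. Finally, $(\sigma^2+n)/(\sigma'^2+n)\ge1/2$. ∎

Thus a small sample can never rule out a large variance, whatever values are observed.

**Definition 6.1 (Shortfall).** A *shortfall* is a triple of positive integers $(J,n,K)$ with $K\le J\le G$. An allocation *exhibits* it if at least $K$ of the first $J$ groups have at most $n$ samples. Its *price* is

$$\mathsf P(J,n,K)=\frac Tn\,J^{\alpha_n-1}\left(\frac KJ\right)^{\gamma_n}.$$

**Proposition 6.1.** *If every allocation exhibits at least one of two shortfalls $\mathcal S_1,\mathcal S_2$, possibly equal, then*

$$\min\{\mathsf P(\mathcal S_1),\mathsf P(\mathcal S_2)\}\le1600\,\rho^*.$$

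*Proof.* **The prior.** Associate to a shortfall $(J,n,K)$ the level

$$v=\begin{cases}1/J&\text{if }\alpha_n=0,\\ 1&\text{if }d_n=0,\\ K^{1/(1+a_n)}/J&\text{otherwise.}\end{cases}$$

In all cases $1/J\le v\le1$. Let $J_i,v_i$ belong to $\mathcal S_i$. Let $\underline\theta_g$ be the largest of $1/G$ and the numbers $1/J_i$ for which $g\le J_i$.

Draw the $\theta_g$ independently as follows. For each $i$ with $g\le J_i$, put mass $1/(2J_iv_i)\le1/2$ on $\max(\underline\theta_g,v_i)$. Put the remaining mass on $\underline\theta_g$. Gaussian means are independent $N(0,1)$ variables.

Then $\theta_g\le1$, and $\mathbb E\Sigma\le\sum_g\underline\theta_g+1\le4$. By Markov's inequality, $\mathbb E[\Sigma\mid\mathcal F]\le8$ with probability at least $1/2$.

Condition on such a history. It exhibits one of the two shortfalls, say $(J,n,K)$ with level $v$ and price $\mathsf P$. Choose a set $S\subseteq[J]$ of $K$ groups with at most $n$ samples. It suffices to prove $\mathbb E[\rho\mid\mathcal F]\ge\mathsf P/800$.

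**The case $\alpha_n=0$.** Here $\gamma_n=r$. Since $\theta_g\ge1/J$ on $S$, (2.1) gives $\rho\ge\mathsf P\,\Sigma^{-1-r}$. Jensen's inequality gives $\mathbb E[\rho\mid\mathcal F]\ge\mathsf P/64$.

**The case $\alpha_n>0$.** Here $a_n=d_n/q$. We claim that every $g\in S$ satisfies

$$\mathbb P(\theta_g\ge v\mid\mathcal F)\ge\eta:=\tfrac15(Jv)^{-1-a_n}.$$

This is immediate if $\underline\theta_g\ge v$. Otherwise the prior puts mass at least $1/(2Jv)$ on $v$, and all its support points are at least $1/J$. By Lemma 6.1, the likelihood at $v$ is at least $\frac12(Jv)^{-a_n}$ times the likelihood at any smaller support point. The posterior odds of $\{\theta_g\ge v\}$ are therefore at least $\frac14(Jv)^{-1-a_n}$. This number is at most $1/4$, so the claim follows.

We have $\eta=1/(5J)$ if $d_n=0$, and $\eta=1/(5K)$ otherwise. In both cases, using (4.1) in the second,

$$K\eta\le\tfrac15,\qquad 5K\eta\cdot\frac Tn\,v^{1+r}=\mathsf P.$$

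Using independent extra randomness, thin the indicators of $\{\theta_g\ge v\}$, $g\in S$, to independent Bernoulli$(\eta)$ variables $\xi_g$. Let $\mathcal B_g$ be the event that $\xi_g$ is the only one equal to $1$. These $K$ events are disjoint, and each has probability $\eta(1-\eta)^{K-1}\ge4\eta/5$.

Independence across groups gives $\mathbb E[\Sigma\mid\mathcal F,\mathcal B_g]\le1+8/(1-\eta)\le11$. On $\mathcal B_g$ we have $\rho\ge(T/n)v^{1+r}\Sigma^{-1-r}$. Applying Jensen's inequality on each event,

$$\mathbb E[\rho\mid\mathcal F]\ge\frac{4K\eta}5\cdot\frac Tn\cdot\frac{v^{1+r}}{121}\ge\frac{\mathsf P}{800}.\qquad∎$$

### 6.2 Key argument: constructing a design from the minimax ratio

Put $L=10^4\rho^*$. We construct a design of cost at most $4L$, which proves the lower bound in Theorem 4.1.

The sequence $H(n)=(T/n)G^{\alpha_n-1}$ decreases to $0$. Let $k$ be the least positive integer with $H(k)\le L$.

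Suppose first that $k\ge2$ and $\alpha_{k-1}=0$. Then $T>L(k-1)G\ge2kG$. The design $(k,0)$ has $B\ge T/2$ and $t_n\le T/(B+1)\le2$ for all $n$, so we are done. From now on, either $k=1$ or $\alpha_{k-1}>0$.

**Step 1: choosing $m$.** If $k=1$, take $m=0$. Otherwise let $m\ge0$ be the largest integer with

$$\Phi_k(m)=H(k-1)(m/G)^{\gamma_{k-1}}\le L/2.$$

Since $H(k-1)>L$ and $\gamma_{k-1}\le1$, we have $m<G/2$. Call an allocation *careful* if

$$\sum_g(k-n_g)^+\le m.$$

For $k=1$, every allocation is careful. For $k\ge2$, each summand is at most $k-1$, so every allocation that is not careful exhibits

$$\mathcal S_1=\left(G,\ k-1,\ \left\lceil\frac{m+1}{k-1}\right\rceil\right).$$

If $n\ge2$ and $\alpha_n>0$, then $1/\gamma_n=1/(1+r)+d_n/2\ge n/2$, and so $n^{\gamma_n}\le n^{2/n}<3$. The bound $n^{\gamma_n}<3$ also holds for $n=1$. Therefore

$$\mathsf P(\mathcal S_1)\ge\Phi_k(m+1)/3>L/6>1600\rho^*.\tag{6.1}$$

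By Proposition 6.1, some allocation does not exhibit $\mathcal S_1$. That allocation is careful, which forces $T\ge kG-m$. Hence $(k,m)$ is a design, and every careful allocation satisfies

$$\sum_g(n_g-k)^+=T-kG+\sum_g(k-n_g)^+\le B.\tag{6.2}$$

**Step 2: bounding $t_n$.** Fix $k\le n\le k+B$, and let $J=2\lceil1/x_n\rceil\le4/x_n$.

If $J>G$, then $x_n<4/G$, so $t_n\le4H(n)\le4L$.

Suppose $J\le G$. By (6.2), a careful allocation gives more than $n$ samples to at most $B/(n-k+1)<J/2$ groups. It therefore exhibits $\mathcal S_2=(J,n,J/2)$, and

$$\mathsf P(\mathcal S_2)\ge\frac12\cdot\frac Tn\left(\frac{x_n}4\right)^{1-\alpha_n}\ge\frac{t_n}8.$$

Apply Proposition 6.1 to $\mathcal S_1$ and $\mathcal S_2$, or to $\mathcal S_2$ alone if $k=1$. In view of (6.1), it gives $t_n\le12800\rho^*\le4L$.

Together with $\Phi_k(m)\le L/2$, this shows that $\Psi(k,m)\le4L$. ∎

### 6.3 The upper bound in Theorem 4.1

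Fix a design and an instance. Define

$$M_g=\max\Big(1,\sup_{n\ge\max(k-1,1)}V_{g,n}\Big),\qquad \bar M=\sum_g\lambda_gM_g.$$

Then $W_{g,n}\le M_g$ throughout this range of $n$. Also $\bar M\ge1$, and $\|\bar M\|_{L^2}\le9$ by Lemma 2.1(c).

**Lemma 6.2 (Structure of the allocation).** *For every active group $g$, there is an $n$ with $k\le n\le\min(n_g,k+B)$ and $\lambda_gW_{g,n}\le\bar Mx_n$. Every retired group satisfies $\lambda_gW_{g,k-1}\le2\bar M/G$.*

*Proof.* After division by $\Sigma$, the index of group $g$ is $\lambda_gW_{g,n}/(n-k+1)$. Let $N_g$ be the first $n\ge k$ at which it is at most $\ell=\bar M/(B+1)$.

Then $N_g-k<\lambda_gM_g/\ell$. This is trivial if $N_g=k$, and otherwise follows by considering the index at $N_g-1$. Summing over $g$ and using integrality gives $\sum_g(N_g-k)\le B$.

While some active group is below its $N_g$, its index exceeds $\ell$, so no group that has reached its own $N_g$ is selected. Hence every active group reaches $N_g$ within the $B$ steps. Take $n=N_g$.

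For a retired group, at least $G/2$ groups have an estimate at least as large after $k-1$ samples. The second claim follows from $\sum_h\lambda_hW_{h,k-1}\le\bar M$. ∎

If $d_k=0$, then $k=1$ and $\rho\le T=t_1$, as required. Assume $d_k\ge1$ from now on.

For $d_n\ge1$ and $w>0$, we have

$$\mathbb P\big(W_{g,n}\le\min(w,\tfrac1{30})\big)\le2^{-d_n}(30w)^{a_n},\qquad \mathbb P(W_{g,n}\le w)\le(30w)^{a_n}.\tag{6.3}$$

Indeed, since $q\le2$, Lemma 2.1(b) bounds the first probability by $(e/\sqrt{30})^{d_n}\min(30w,1)^{d_n/q}$. Now use $e/\sqrt{30}<1/2$ and $a_n\le d_n/q$. The second inequality follows from the first if $w\le1/30$, and is trivial otherwise.

Let $y_{g,n}=T\lambda_g^{1+r}/n$. For $z\ge1$, define

$$F_1(z)=\Big\|\Big(\max_{k\le n\le k+B}y_{g,n}\mathbf 1\{\lambda_gW_{g,n}\le zx_n\}\Big)_{g}\Big\|_p,$$

$$F_2(z)=\Big(\frac{2m}G\sum_g y_{g,k-1}^{1/\gamma}\,\mathbf 1\{\lambda_gW_{g,k-1}\le2z/G\}\Big)^{\gamma},\qquad\gamma=\gamma_{k-1},$$

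with $F_2=0$ if $m=0$.

Given the sample streams, each group is retired with probability at most $2m/G$. We bound the $p$-norm over retired groups by their $(1/\gamma)$-norm and apply Jensen's inequality. With Lemma 6.2, this yields

$$\mathbb E[\rho\mid\text{streams}]\le F_1(\bar M)+F_2(\bar M).\tag{6.4}$$

**Bounding $F_1$ for fixed $z$.** Let $\omega=30z\Psi(k,m)$. We split the pairs $(g,n)$ whose indicator equals $1$ into three classes, and show that each class contributes at most $\omega$ to $\mathbb EF_1(z)$.

The first class has $W_{g,n}>1/30$. Then $\lambda_g\le30zx_n$, so $y_{g,n}\le30z\,t_n\lambda_g^r\le\omega\lambda_g^r$. Since $\|\boldsymbol\lambda^r\|_p=1$, this class contributes at most $\omega$.

For the other pairs, the event $\mathcal A_{g,n}=\{W_{g,n}\le\min(zx_n/\lambda_g,1/30)\}$ occurs. By (4.1) and (6.3),

$$\left(\frac{y_{g,n}}\omega\right)^{1/\gamma_n}\mathbb P(\mathcal A_{g,n})\le2^{-d_n}\lambda_g\left(\frac{(30z)^{1-\alpha_n}t_n}{\omega}\right)^{1/\gamma_n}\le2^{-d_n}\lambda_g.$$

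The right side sums to at most $1$ over $g$ and $n\ge k$.

The second class consists of these pairs with $y_{g,n}>\omega$. Since $1/\gamma_n\ge1$, their expected sum is at most $\omega$.

The third class has $y_{g,n}\le\omega$. For finite $p$, the inequality $1/\gamma_n\le p$ shows that their expected sum of $p$-th powers is at most $\omega^p$, and Jensen's inequality applies. For $p=\infty$ the bound is immediate.

Thus $\mathbb EF_1(z)\le90z\Psi(k,m)$.

**Bounding $F_2$ for fixed $z$.** Let $m>0$. If $d_{k-1}\ge1$, then (4.1), (6.3) and Jensen's inequality give

$$\mathbb EF_2(z)\le\frac T{k-1}\left(\frac{2m}G\right)^\gamma\left(\frac{60z}G\right)^{1-\alpha_{k-1}}\le120z\,\Phi_k(m).$$

If $d_{k-1}=0$, then $k=2$ and $\gamma=1$, so $F_2(z)\le2Tm/G=2\Phi_k(m)$.

**Replacing $z$ by $\bar M$.** We use the inequality of Harris (1960): if $f$ is nondecreasing and $h$ is nonincreasing in a family of independent variables, and both are bounded, then $\mathbb E[fh]\le\mathbb Ef\,\mathbb Eh$.

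In the variables of Lemma 2.1(a), $\bar M$ is nondecreasing and $F(z):=F_1(z)+F_2(z)$ is nonincreasing. Also, $F$ is nondecreasing in $z$. So (6.4), Harris's inequality and $\mathbb E\bar M^2\le81$ give

$$\mathbb E\rho\le\sum_{j\ge1}\mathbb E\big[F(2^j)\mathbf 1\{\bar M\ge2^{j-1}\}\big]\le\sum_{j\ge1}210\cdot2^j\,\Psi(k,m)\cdot81\cdot4^{1-j}\le10^5\,\Psi(k,m).$$

This completes the proof of Theorem 4.1. ∎

### 6.4 Proof of Theorem 4.2

The assumptions imply $G\to\infty$, $r\to0$ and $q\to2$.

**Lower bound.** Fix $\beta>\check b(1)$. The function $\check b$ is continuous, so $\check b(\nu)<\beta$ for some $\nu>1$. In one dimension, the convex envelope is the infimum over two-point mixtures. We can therefore find positive weights $w_1+w_2=1$ and pairs $(\nu_i,u_i)$ such that, writing $e_i=\nu_i\kappa(u_i)$ and $y_i=\nu_iu_i\exp(Qe_i)$,

$$e_i<A,\qquad w_1\nu_1+w_2\nu_2>1,\qquad \bar y:=w_1y_1+w_2y_2<\beta.$$

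Fix $\epsilon>0$ with $e_i+2\epsilon<A$ for both $i$.

Divide the groups into two blocks of sizes $(w_i+o(1))G$. Independently, a group in block $i$ is *noisy*, with variance $y_i/u_i$, with probability $1/\tau$. Otherwise it is *quiet*, with variance $y_i$. Gaussian means are zero. Then $\Sigma/G\to\bar y$ in probability, so

$$R_p^*=(\bar y+o_{\mathbb P}(1))\,G^r/\tau.\tag{6.5}$$

Since $\sum_iw_i\nu_i>1$, there is a $\delta>0$ with the following property for large $G$. Every allocation has a block $i$ in which at least $2\delta G$ groups receive at most $\nu_i\tau$ samples.

Call a group in block $i$ *regular* if the log-likelihood ratio of noisy to quiet along its stream stays above $-(e_i+\epsilon)\tau$ for all $n\le\nu_i\tau$. For a quiet group, this log-likelihood ratio is a random walk with drift $-\kappa(u_i)$. By the strong law of large numbers, each group is regular with probability $1-o(1)$. By Markov's inequality, fewer than $\delta G$ groups are irregular with probability $1-o(1)$.

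Thus, uniformly over policies and with probability $1-o(1)$, the history shows at least $\delta G$ groups in one block $i$ that have at most $\nu_i\tau$ samples and satisfy

$$\mathbb P(g\text{ is noisy}\mid\mathcal F)\ge\frac1{2\tau}\exp\big(-(e_i+\epsilon)\tau\big).$$

Let $N=G\exp(-(e_i+2\epsilon)\tau)$, which tends to infinity. The conditional mean number of noisy groups among these eventually exceeds $2N$. By posterior independence and Chebyshev's inequality, at least $N$ of them are noisy with probability $1-o(1)$. In that event,

$$R_p\ge N^r\frac{y_i}{u_i\nu_i\tau}=\big(e^{-2\epsilon Q}+o(1)\big)\frac{G^r}{\tau}.$$

With (6.5), this gives $\liminf\rho^*\ge e^{-2\epsilon Q}/\beta$. Let $\epsilon\downarrow0$ and then $\beta\downarrow\check b(1)$.

**Upper bound.** We may assume $\check b(1)>0$. Since $0\le\check b(\nu)\le\nu$, a supporting line of $\check b$ at $1$ has the form $s(\nu-\nu_0)$, with $0<s\le1$ and $0\le\nu_0<1$. So

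$$b(\nu)\ge s(\nu-\nu_0)\ \text{ for all }\nu>0,\qquad s(1-\nu_0)=\check b(1).\tag{6.6}$$

Fix $\zeta>1$ and $\phi$ with $\zeta\nu_0<\phi<1$. Run Algorithm 1 with $k=\lceil\phi\tau\rceil$ and $m=0$. Define

$$U_{g,n}=\min(V_{g,n},1),\qquad Z_g=\sup_{n\ge k}\frac{n-k+1}{nU_{g,n}},\qquad Z=\big\|(\lambda_g^rZ_g)_g\big\|_p.$$

Since $U_{g,n}\le W_{g,n}$, Lemma 6.2 gives

$$\rho\le\frac T{B+1}\,\bar MZ.\tag{6.7}$$

Here $T/(B+1)\to1/(1-\phi)$, and $\|\bar M\|_{L^2}\to1$ by Lemma 2.1(c). It remains to bound $\|Z\|_{L^2}$. All estimates below are uniform in the instance.

Let $D_g$ be the supremum of $d_n\kappa(U_{g,n})$ over those $n\ge k$ with $U_{g,n}\le1/\zeta$, and let $D_g=0$ if there are none. Fix $c\in(1/\zeta,1)$. By Lemma 2.1(b), for $y\ge0$,

$$\mathbb P(D_g>y)\le\sum_{n\ge k}\min\big(e^{-y},e^{-d_n\kappa(1/\zeta)}\big)\le e^{-cy}\sum_{d\ge1}e^{-(1-c)d\kappa(1/\zeta)}=:Ce^{-cy}.\tag{6.8}$$

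Let $\mathcal E=\{\max_gD_g<\zeta A\tau\}$. We claim that, for large $\tau$, on $\mathcal E$,

$$Z_g\le\frac\zeta s\exp\left(\frac{QD_g}{\zeta\tau}\right).\tag{6.9}$$

Terms of the supremum with $U_{g,n}>1/\zeta$ are at most $\zeta$. For any other term, put $\nu=d_n/(\zeta\tau)$. Then $\nu\kappa(U_{g,n})\le D_g/(\zeta\tau)<A$, so (6.6) gives

$$\nu U_{g,n}\exp\left(\frac{QD_g}{\zeta\tau}\right)\ge s(\nu-\nu_0).$$

Eventually $k\ge\zeta\nu_0\tau+2$, and then $(n-k+1)/n\le(\nu-\nu_0)/\nu$. This proves (6.9).

If $Q=0$, it follows that $Z\le\zeta/s$ on $\mathcal E$. If $Q>0$, then $pQ/(\zeta\tau)\to1/\zeta<c$, so (6.8) and (6.9) give $\mathbb E[Z^p\mathbf 1_{\mathcal E}]=O((\zeta/s)^p)$. Since $p\to\infty$, in both cases

$$\limsup\|Z\mathbf 1_{\mathcal E}\|_{L^2}\le\zeta/s.$$

If $A=\infty$, the event $\mathcal E$ has probability one. If $A<\infty$, then $\mathbb P(\mathcal E^{\mathsf c})\le CGe^{-c\zeta A\tau}\to0$. Moreover, Lemma 2.1(b) and a union bound give

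$$\mathbb P(Z>z)\le2G(e/\sqrt z)^{d_k}\qquad\text{for }z\ge4e^2.$$

As $G^{1/d_k}$ is bounded and $d_k\to\infty$, the fourth moment of $Z$ stays bounded. Hence $\|Z\mathbf 1_{\mathcal E^{\mathsf c}}\|_{L^2}\to0$.

The Cauchy–Schwarz inequality in (6.7) now yields $\limsup\sup_{\boldsymbol{\mathcal D}}\mathbb E\rho\le\zeta/(s(1-\phi))$. Letting $\zeta\downarrow1$ and $\phi\downarrow\nu_0$ along a diagonal sequence gives $1/\check b(1)$. ∎

## 7. Conclusion

For Gaussian and exponential groups, we have determined the best worst-case ratio to complete information at every budget, up to universal constants. With few samples per group, the ratio is governed by the chance that a noisy group looks quiet. No policy can avoid this risk, and Variance-UCB with a pilot handles it optimally.

Theorem 4.1 concerns one plus the regret, so it does not give the rate at which a small regret vanishes. The exact limit of $\rho^*$ for fixed $p$ and fixed $\tau>k^*$ also remains open. Corollary 5.2 places it within universal constants of $\tau/(\tau-k^*)$.

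## Appendix A. Proofs of the corollaries

**Proof of Corollary 5.1.** Every design has $k\le\tau+1/2$. Since $x_n\le1$ and $\alpha_n\le\alpha_k$ for $n\ge k$,

$$\frac Tk(B+1)^{\alpha_k-1}=t_k\le\max_nt_n\le T(B+1)^{\alpha_k-1}.$$

Hence, uniformly over designs,

$$\Psi(k,m)\asymp G(B+1)^{\alpha_k-1}+G^{\alpha_{k-1}}(m/G)^{\gamma_{k-1}},\tag{A.1}$$

where the second term is absent for $k=1$. Because $B+1\le T$, the first term is always $\Omega(G^{\alpha_k})$.

Suppose $\tau$ is not an integer. The design $(j,0)$ has $B\asymp G$ and cost of order $G^{\alpha_j}$. No design with $k\le j$ has a smaller order. Every other design has $k=j+1$ and $m\ge(j+1-\tau)G$, so its second term is $\Omega(G^{\alpha_j})$.

Suppose $\tau=j$. Designs with $k<j$ cost $\Omega(G^{\alpha_{j-1}})$, and $\alpha_{j-1}\ge\beta_j$. The others have $k=j$ and $B=m$. The choice $m=0$ costs order $G$. For $m\ge1$, put $y=m/G$. Then (A.1) has order

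$$G^{\alpha_j}y^{\alpha_j-1}+G^{\alpha_{j-1}}y^{\gamma_{j-1}}.$$

The first term decreases in $y$ and the second increases. Both equal $G^{\beta_j}$ at

$$y=G^{-(\alpha_{j-1}-\alpha_j)/(\gamma_{j-1}+1-\alpha_j)}\in[1/G,1],$$

and this point is within a constant factor of a feasible $m/G$. Theorem 4.1 completes the proof. ∎

**Proof of Corollary 5.2.** We have $\alpha_n=0$ exactly when $d_n\ge pq=2p^2/(p+1)$, that is, when $n\ge k^*$. For $j\ge2$, we have $\beta_j=0$ exactly when $\alpha_{j-1}=0$. Corollary 5.1 gives the first claim.

Let $\tau>k^*$. For $k\ge k^*$, the largest $t_n$ is $t_{k+B}=T/(k+B)$. Thus $\Psi(k^*,0)\to\tau/(\tau-k^*)$.

Conversely, by (A.1), designs of bounded cost eventually have either $k>k^*$, or $k=k^*$ and $m=o(G)$. In both cases $B\le T-k^*G+o(G)$, so the cost is at least $\tau/(\tau-k^*)-o(1)$. ∎

**Proof of Corollary 5.3.** (a) Here $Q=0$ and $A=1/c$, so $b(\nu)=\nu\kappa^{-1}(A/\nu)$. The inverse of a decreasing convex function is convex, and so is its perspective. Hence $\check b=b$, and Theorem 4.2 gives $\rho^*\to1/\kappa^{-1}(1/c)$.

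(b) Here $A=\infty$ and $Q=c$. Put $z=c\nu$. Since $\kappa(u)\le-\frac12\log u$, letting $u\to0$ shows that $b(\nu)=0$ for $z<2$.

Let $z>2$ and $v=\sqrt u$. Both classes satisfy $\kappa(u)\ge v-1-\log v$. The function $2\log v+z(v-1-\log v)$ is minimized at $v=1-2/z$, so

$$\log u+z\kappa(u)\ge(z-2)\log\frac z{z-2}-2\ge\log\left(1-\frac2z\right).$$

The last step uses $\log\frac z{z-2}\ge\frac2{z-1}$. Therefore $\check b(\nu)\ge(\nu-2/c)^+$.

On the other hand, $\check b$ vanishes on $(0,2/c)$. Its slopes are at most $1$, because it is convex and bounded above by $\nu$. Hence $\check b(\nu)=(\nu-2/c)^+$, and Theorem 4.2 applies. ∎

## Appendix B. Proof of Lemma 2.1

For a Gaussian stream $X_1,X_2,\dots$, the Helmert contrasts

$$\frac{X_1+\dots+X_i-iX_{i+1}}{\sigma_g\sqrt{i(i+1)}},\qquad i\ge1,$$

are independent standard normals. For $n\ge2$, $V_{g,n}$ is the average of the squares of the first $n-1$ of them. For an exponential stream, $\sqrt{V_{g,n}}$ is the average of $n$ independent standard exponentials. This proves (a). Part (b) is the lower-tail Chernoff bound for these averages.

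Running averages form a reverse martingale. Doob's inequality in $L^2$ bounds $\|\sup_nV_{g,n}\|_{L^2}$ by $2\sqrt3$ in the Gaussian case. In the exponential case, Doob's inequality in $L^4$ bounds it by $(4/3)^2\sqrt{24}<8.8$. Since $1+8.8^2<81$, the bound in (c) follows. The limit follows from the strong law of large numbers and dominated convergence. ∎
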